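# Positive semidefinite BDF solutions to differential Lyapunov matrix equations: a sharp one-third bound and an order barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low rank BDF solvers for differential Lyapunov equations are often written as if their iterates were positive semidefinite, although a classical barrier limits direct methods that preserve this property to order one. We study the equation that defines the finite-time Gramian, with constant coefficients and zero initial value, integrated with a constant step size. For stable $A$ and any step size, we prove that BDF2 started by one implicit Euler step gives $\frac13X(t_k)\preceq Y_k\preceq\frac32X_\infty$. The constant $1/3$ is optimal. The constant term of the algebraic Lyapunov equation solved at each step is also positive semidefinite. We then show that the order barrier for this problem is two: every Runge–Kutta or strictly stable linear multistep method of order at least three produces an iterate with a negative eigenvalue on a sufficiently large symmetric tridiagonal example, however small the step size.

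## 1. Introduction

This paper is concerned with the differential Lyapunov equation
$$\dot X(t)=\mathcal L(X(t))+BB^T,\qquad X(0)=0,\qquad \mathcal L(X)=AX+XA^T,\tag{1.1}$$
where $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times \ell}$ are constant. Its solution is the Gramian
$$X(t)=\int_0^te^{\tau A}BB^Te^{\tau A^T}d\tau .$$
We write $\alpha(A)$ for the largest real part of an eigenvalue of $A$, and $\preceq$ for the Loewner order. If $A$ is stable, that is $\alpha(A)<0$, then $X(t)$ increases to a limit $X_\infty$.

Hached and Jbilou [7] project such equations onto Krylov subspaces and integrate them by a backward differentiation formula (BDF). They assume that each iterate has a factorization $ZZ^T$. They also write the constant term of each step as $\mathbb B\mathbb B^T$, where $\mathbb B$ contains square roots of the BDF coefficients. Their experiments use the two-step formula
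$$Y_k=\tfrac43Y_{k-1}-\tfrac13Y_{k-2}+\tfrac23h\big(\mathcal L(Y_k)+BB^T\big),\qquad k\ge2,\tag{1.2}$$
for which one of these roots is $\sqrt{-1/3}$. We ask whether real factors exist nevertheless, and for which methods. Throughout, $t_k=kh$, and (1.2) is started by
$$Y_0=0,\qquad Y_1=h\big(\mathcal L(Y_1)+BB^T\big).\tag{1.3}$$

Earlier work suggests a negative answer. Dieci and Eirola [5] proved that a one-step or strictly stable multistep method, applied directly to Lyapunov or Riccati equations, has order at most one if it guarantees positive definiteness. Bolley and Crouzeix [3] proved the same barrier for unconditional positivity in parabolic problems. For BDF2 with a starting procedure, the positivity results of [9] need a step size restriction. Accordingly, BDF solvers treat the constant term as indefinite and use $LDL^T$ factorizations [12, 2]. Positivity at higher order is obtained by indirect methods, for example through an associated Hamiltonian system [5, 11].

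The barriers in [3, 5] concern general initial data. We show that for (1.1) the barrier is two.

- If $2h\alpha(A)<1$, which is no restriction for stable $A$, then (1.2)–(1.3) gives $Y_k\succeq\frac13X(t_k)$ for all $k$. The constant is optimal, and both real factors assumed in [7] exist.
- No Runge–Kutta or strictly stable linear multistep method of order at least three keeps the iterates positive semidefinite for all $A$ and $B$, even if $A$ is symmetric and $\|hA\|$ is small.

The first bound is a relative one. It controls every eigenvalue of $Y_k$, including those far below the discretization error. We have not found either result in the literature.

We will need the following classical facts. A continuous real function $f$ on an interval $(a,b)$ is called *exponentially convex* if $[f((x_i+x_j)/2)]_{i,j}\succeq0$ for every finite family of points $x_i\in(a,b)$.

**Theorem 1.1** ([16, Chapters II and VI]). *The function $f$ is exponentially convex if and only if $f(x)=\int_{\mathbb R}e^{xs}d\mu(s)$ on $(a,b)$ for a nonnegative measure $\mu$. If such an $f$ continues analytically along $(a,b')$ with $b'>b$, the representation holds on $(a,b')$. A signed measure whose transform converges absolutely on an interval is determined by that transform.*

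Section 2 contains the bounds for BDF2. Section 3 proves their optimality and the order barrier. Section 4 applies the bounds to low rank factors and balanced truncation, and Section 5 gives examples on the role of the assumptions.

## 2. The first result: positivity of the BDF2 iterates

### 2.1. An integral expression of the iterates

We first show that BDF2 replaces the indicator function of $[0,t_k]$ in the Gramian by a weight that does not depend on $A$ or $B$. Set $w_0=0$, $w_1(s)=e^{-s}$, and
$$w_k'+\tfrac32w_k-2w_{k-1}+\tfrac12w_{k-2}=0,\qquad w_k(0)=1,\qquad k\ge2.\tag{2.1}$$

**Theorem 2.1.** *Let $2h\alpha(A)<1$ and $K(s)=h\,e^{shA}BB^Te^{shA^T}$. Then (1.2)–(1.3) has a unique solution, and*
$$Y_k=\int_0^\infty w_k(s)K(s)\,ds,\qquad X(t_k)=\int_0^kK(s)\,ds.\tag{2.2}$$

*Proof.* The eigenvalues of $h\mathcal L$ have real part less than one, so each step is uniquely solvable. By induction, $w_k$ is a multiple of $e^{-s}$ plus a polynomial times $e^{-3s/2}$. Hence the integrals converge. Since $K'=h\mathcal L(K)$, integration by parts gives
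$$h\mathcal L\Big(\int_0^\infty w_kK\,ds\Big)+hBB^T=-\int_0^\infty w_k'K\,ds,\qquad k\ge1.$$
Now $w_1'=-w_1$ gives (1.3), and (2.1) gives (1.2). The formula for $X(t_k)$ is a change of variable. ∎

As in convolution quadrature [13], we use generating functions. Put $u=1-\zeta$ and $\delta=\frac32-2\zeta+\frac12\zeta^2=u+\frac12u^2$. Define
$$e^{-s\delta}=\sum_{j\ge0}\omega_j(s)\zeta^j,\qquad S_j=\omega_0+\dots+\omega_j,\qquad v_j=S_j+\tfrac12\omega_j.$$
These sequences, and those introduced below, vanish at negative indices. The $\omega_j$ can be expressed by Hermite polynomials [8].

The series $H=\sum_{k\ge1}w_k\zeta^{k-1}$ satisfies $\partial_sH+\delta H=\frac12e^{-s}$, with $H=1/u$ at $s=0$. Therefore
$$H=\frac{e^{-s\delta}}u+\frac{e^{-s\delta}-e^{-s}}{2(1-\delta)}.\tag{2.3}$$
It follows that $H+\partial_sH=\zeta(\frac1u+\frac12)e^{-s\delta}=\zeta\sum_jv_j\zeta^j$. Thus, for $k\ge1$,
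$$w_k+w_k'=v_{k-2},\qquad w_k(s)=e^{-s}+\int_0^se^{-(s-\tau)}v_{k-2}(\tau)\,d\tau.\tag{2.4}$$

### 2.2. Bounds for the Hermite sums

The terms $\omega_j$ change sign, and the next result controls their sums. Its proof uses Turán's inequality and a decreasing amplitude in the spirit of Sonin's theorem [15, §7.31].

**Theorem 2.2.** *For all $s>0$ and $j\ge0$:*

*(a) $S_j(s)>0$ and $0<v_j(s)\le\frac32$;*

*(b) $v_{j-1}(s)\le3v_j(s)$;*

*(c) $v_j(s)>\frac13$ or $v_j'(s)<0$.*

*Proof.* Fix $s$. Put $d_j=\omega_j-\omega_{j-1}$ and $q_j=j/s-1$. Differentiating $e^{-s\delta}$ in $\zeta$ gives
$$j\omega_j=s(2\omega_{j-1}-\omega_{j-2}),\qquad\text{that is,}\qquad d_j-d_{j-1}=-q_j\omega_j.\tag{2.5}$$
Since $e^{-s\delta}$ is entire in $\zeta$, the $\omega_j$ decay faster than geometrically. Also $S_j\to1$.

If all $\omega_j$ were positive, (2.5) would give $\omega_j\ge2^{-j}\omega_0$, which is impossible. As $\omega_0,\omega_1>0$, there is $N\ge1$ with $\omega_0,\dots,\omega_N>0\ge\omega_{N+1}$. By (2.5),
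$$2\omega_j>\omega_{j-1}\quad(0\le j\le N-1),\qquad 2\omega_N\le\omega_{N-1}.\tag{2.6}$$
Write $S=S_N$, $\omega=\omega_N$, $D=-d_N$ and $q=q_{N+1}$. Then $0<\omega\le D\le\omega_{N-1}$. Since $D=\sum_{j\le N}q_j\omega_j$ and $q_j$ increases, we have $q_N>0$.

*Step 1: log-concavity.* By (2.5), the quantity
$$E_j=d_j^2+q_j\omega_j^2=\omega_{j-1}^2-\omega_j\omega_{j-2}$$
satisfies
$$(1+q_j)E_j=d_{j-1}^2+q_j\omega_{j-1}^2=E_{j-1}+\omega_{j-1}^2/s.\tag{2.7}$$
Starting from $E_0=0$, we get $E_j\ge0$ for all $j$. So $\omega_{j-1}/\omega_j$ is nondecreasing for $0\le j\le N$. By induction, so is
$$\frac{S_j}{\omega_j}=1+\frac{\omega_{j-1}}{\omega_j}\,\frac{S_{j-1}}{\omega_{j-1}}.$$
Put $P_j=S_0+\dots+S_j$. Summing $\omega_jS_i\le\omega_iS_j$ over $i\le j$ gives
$$\omega_jP_j\le S_j^2,\qquad 0\le j\le N.\tag{2.8}$$

*Step 2: an inequality at the index $N$.* Taking differences and using (2.5), one checks that
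$$P_j=s(q_{j+1}S_j+d_j).\tag{2.9}$$
Let $J_j=q_{j+1}S_j^2+3S_jd_j-2\omega_j^2$. Substitute $S_{j-1}=S_j-\omega_j$, $\omega_{j-1}=\omega_j-d_j$ and $d_{j-1}=d_j+q_j\omega_j$ in $J_{j-1}$. This gives
$$J_j-J_{j-1}=2E_j+\frac{S_j^2}s-\omega_j(q_jS_j+d_j)=2E_j+\frac{S_j^2-\omega_jP_{j-1}}s.$$
By (2.8), for $j<N$,
$$S_j^2-\omega_jP_{j-1}\ge\omega_jS_j\ge\tfrac12(S_j^2-S_{j-1}^2).$$
For $j=N$, (2.6) and (2.8) give $\omega_NP_{N-1}\le\frac12S_{N-1}^2$. Summing over $j\le N$, we obtain $J_N\ge2E_N+S^2/s$. As $E_N\ge D^2$, this yields
$$qS^2-3SD\ge2\omega^2+2D^2+S^2/s.\tag{2.10}$$

*Step 3: nested intervals.* For $\lambda>0$, let
$$I_j(\lambda)=\{x:\ \lambda(S_j-x)^2+2d_j(S_j-x)\le\omega_j^2\}.$$
This is the interval with center $S_j+d_j/\lambda$ and radius $(d_j^2+\lambda\omega_j^2)^{1/2}/\lambda$. It contains $S_j$ and shrinks as $\lambda$ increases.

Let $j>N$. By (2.5) and (2.7), the intervals $I_{j-1}(q_j)$ and $I_j(q_j)$ have the same center
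$$C_j=S_{j-1}+d_{j-1}/q_j=S_j+d_j/q_j,$$
and their radii are $\sqrt{(1+q_j)E_j}/q_j$ and $\sqrt{E_j}/q_j$. Hence $I_{j-1}(q_j)\supset I_j(q_j)\supset I_j(q_{j+1})$. Moreover $v_j\in I_{j-1}(q_j)$, because the Cauchy–Schwarz inequality gives
$$q_j|v_j-C_j|=|\tfrac12q_j\omega_j-d_j|\le\sqrt{(1+q_j/4)E_j}.$$
So $I=I_N(q)$ contains the $S_j$ with $j\ge N$, their limit $1$, and the $v_j$ with $j>N$.

The center of $I$ is $C=S-D/q$. Let $R$ be its radius. By (2.10), $qS>3D$, so $C>0$ and
$$q^2(C^2-4R^2)=(qS-3D)(qS+D)-4q\omega^2\ge q(qS^2-3SD-4\omega^2)>0.$$
Therefore
$$I\subset(\tfrac12C,\tfrac32C),\qquad\text{and }C>\tfrac23\text{ because }1\in I.\tag{2.11}$$
In particular all $S_j$ are positive. We also have $v_N\ge S$ and $v_{N-1}=S+\frac12(D-\omega)\ge S$. Thus $v_j>\frac12C>\frac13$ for all $j\ge N-1$.

For $j\le N-2$, clearly $v_j>0$. The generating function of $-v_j'$ is $(1+u+\frac14u^2)e^{-s\delta}$, so (2.5) and (2.6) give
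$$-v_j'=\omega_j+d_j-\frac{q_j}4\omega_j=\frac{j+1}s\omega_{j+1}-\frac{q_j}4\omega_j>\Big(\frac{j+1}{2s}-\frac{q_j}4\Big)\omega_j>0.$$
This proves (c) and the positivity in (a).

*Step 4: $C\le1$.* For $j>N$, put $a_j=1/q_j-1/q_{j+1}$ and $b_j=a_j-a_{j+1}$. Since $1/q_j=s/(j-s)$, both sequences decrease to zero. We have $C_{j+1}-C_j=-a_jd_j$, $C_{N+1}=C$ and $C_j\to1$. Two summations by parts give
$$1-C=a_{N+1}\omega-\sum_{j>N}(b_j-b_{j+1})(S_j-S).$$
From $S_j\in I$ we get $S_j-S\le\omega^2/(2D)\le\omega/2$. Hence $1-C\ge(a_{N+1}-\frac12b_{N+1})\omega>0$. By (2.11), $v_j\le\frac32C\le\frac32$ for $j>N$.

*Step 5: upper bounds for $j\le N$.* Put $\beta=D/S$. By (2.8) and $\omega_{N-1}\ge D$, we have $P_N\le S+S^2/D$. By (2.9), $P_N=sqC$. Thus $S^2/s\ge qCS\beta/(1+\beta)$.

The left side of (2.10) equals $qCS-2SD$, so (2.10) implies $qC\ge2D(1+\beta)^2$. Since $S=C+D/q$, it follows that for $0\le\eta\le\min(\beta,\frac13)$,
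$$\Big(1+\frac\eta2\Big)S\le\Big(1+\frac\eta2\Big)\Big(1+\frac1{2(1+\eta)^2}\Big)C\le\frac32C.\tag{2.12}$$
The last inequality is equivalent to $\eta(2\eta^2+2\eta-1)\le0$.

For $v_N$, apply (2.12) with $\eta=\omega/S$. This is allowed because $\omega\le D$ and $S\ge\omega_{N-1}+\omega\ge3\omega$.

For $v_{N-1}$, take $\eta=(D-\omega)/S=(\omega_{N-1}-2\omega)/S\le\beta$, and suppose first that $N\ge3$. Then $(N-1)\omega_{N-1}\le2s\omega_{N-2}<4s\omega_{N-1}$, so $N/s\le6$. Consequently
$$S\ge\omega_{N-1}+\omega_{N-2}=3\omega_{N-1}-(N/s)\omega\ge3(\omega_{N-1}-2\omega).$$
Thus $\eta\le\frac13$, and (2.12) applies. If $N\le2$, then $v_{N-1}$ is one of $v_0=\frac32e^{-3s/2}$ and $v_1=(1+3s)e^{-3s/2}$, and both are at most $\frac32$.

For $j\le N-1$, (2.6) gives $v_j-v_{j-1}=\frac12(3\omega_j-\omega_{j-1})>0$. This completes (a) and proves (b) for $j\le N-1$. For $j=N$, (b) follows from $v_{N-1}\le\frac32S_{N-1}\le\frac32v_N$. For $j>N$, it follows from $v_{j-1}\le\frac32C\le3v_j$. ∎

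### 2.3. The weight at the end of the interval

It remains to estimate $w_k$ at $s=k$. An exact integral along a path of steepest descent reduces all values of $k$ to the case $k=1$, that is, to the inequality $e<3$.

**Theorem 2.3.** *For every $k\ge1$, $w_k(k)>\frac13$. Moreover $w_k(k)\to\frac13$ as $k\to\infty$.*

*Proof. Step 1: the path.* Let $\Gamma$ be the curve $u=x+iy$ given by
$$x=\sqrt{1-\theta\cot\theta},\qquad y=\frac\theta{1+x},\qquad0<\theta<\pi.$$
The expansion $x^2=\sum_{m\ge1}2\theta^2/(m^2\pi^2-\theta^2)$ shows that $x$ increases from $0$ to $\infty$ with positive derivative. It also gives $\theta^2\le3x^2\le\theta^2/(1-\theta^2/\pi^2)$, and hence $1\le3x^2/\theta^2\le1+3x^2/\pi^2$.

Put $T=\sqrt3x/y$. We have $3/(2\pi^2)<4/25$ and $(1+x)(4-x)\le25/4$. Therefore
$$1+x\le T\le(1+x)\Big(1+\frac{4x^2}{25}\Big)\le\frac{4+3x}{4-x},\tag{2.13}$$
where the last inequality is for $x<4$.

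On $\Gamma$ we have $1-u=(y/\sin\theta)e^{-i\theta}$ and $\operatorname{Im}\delta=\theta$. So $\tau=\delta+\log(1-u)$ is real there, and
$$\tau=x^2+\tfrac12(1-\rho+\log\rho),\qquad\rho=(1-x)^2+y^2.\tag{2.14}$$
Since $d\tau/du=-u^2/(1-u)\ne0$, the function $\tau$ is strictly monotone along $\Gamma$. It goes from $0$ to $\infty$, and we use it as the parameter.

Define the angles
$$\varphi=\frac\pi3-\arg u\in\Big(0,\frac\pi3\Big),\qquad\psi=\arg\frac{\sqrt3+1+u}{\sqrt3-1-u}\in(0,\pi).$$
Both tend to zero as $\tau\to0$.

*Step 2: the integral.* By (2.3) and Cauchy's formula,
$$w_k(k)=\frac1{2\pi i}\oint\left[e^{-k\delta}\Big(\frac1u+\frac1{3-(1+u)^2}\Big)-\frac{e^{-k}}{3-(1+u)^2}\right]\frac{du}{(1-u)^k},$$
taken clockwise around $u=1$. The bracket has its only pole at $u=0$, and the integrand tends to zero at infinity between $\Gamma$ and its conjugate $\bar\Gamma$. So we may integrate inward along $\bar\Gamma$, over a small arc to the right of $0$, and outward along $\Gamma$.

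For the first term of the bracket, the arc contributes $\frac13$ in the limit, because its angle tends to $2\pi/3$. The two branches together contribute
$$\frac1\pi\int_0^\infty e^{-k\tau}\,d\Big(\frac\psi{2\sqrt3}-\varphi\Big).$$
For the second term, we close the contour to the left. The only pole enclosed is $u=-1-\sqrt3$. It contributes $-e^{-k\tau_0}/(2\sqrt3)$, where
$$\tau_0=1+\log(2+\sqrt3)<2.32.$$
After an integration by parts,
$$w_k(k)-\frac13=k\int_0^\infty e^{-k\tau}\chi(\tau)\,d\tau,\qquad\chi=\frac1\pi\Big(\frac\psi{2\sqrt3}-\varphi\Big)-\frac{\mathbf 1_{\tau>\tau_0}}{2\sqrt3}.\tag{2.15}$$
The function $\chi$ is bounded and $\chi(0+)=0$. This proves the limit.

*Step 3: the sign of $\chi$.* Clearly $\chi<0$ for $\tau>\tau_0$. We show that $\chi\ge0$ for $\tau\le\tau_0$.

At $x=\pi/2$, (2.13) gives $2.57\le T\le3.59$, hence $0.9\le\rho\le1.5$. By (2.14), $\tau>2.4$ at this point. It therefore suffices to prove
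$$2\sqrt3\,\varphi\le\tfrac32x\le\psi\qquad\text{for }0<x\le\pi/2.$$
The left inequality follows from (2.13), since
$$\varphi\le\tan\varphi=\sqrt3\,\frac{T-1}{T+3}\le\frac{\sqrt3}4x.$$
For the right inequality we use
$$\cot\psi=\frac{3-(1+x)^2-y^2}{2\sqrt3\,y}.$$

If $x\le\sqrt3-1$, then $T\le2$, so $2\sqrt3y\ge3x$. Using $\cot b\ge1/b-b/2$ on $(0,\pi/2]$, we find
$$\cot\psi\le\frac{2-2x}{3x}\le\frac2{3x}-\frac{3x}4\le\cot\frac{3x}2.$$

If $\sqrt3-1\le x\le\pi/2$, the arithmetic–geometric mean inequality gives $-\cot\psi\ge\sqrt{(1+x)^2/3-1}$. Hence
$$\psi\ge\frac\pi2+\arctan\sqrt{(1+x)^2/3-1}.$$
The right side is concave in $x$. It exceeds $\frac32x$ at $x=\sqrt3-1$, and also at $x=\pi/2$ because $(1+\pi/2)^2>6$. So it exceeds $\frac32x$ on the whole interval.

*Step 4: reduction to $k=1$.* By Step 3, $e^{-(k-1)\tau}\chi(\tau)\ge e^{-(k-1)\tau_0}\chi(\tau)$ for all $\tau$. Applying (2.15) for $k$ and for $1$, we obtain
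$$w_k(k)-\tfrac13\ge k\,e^{-(k-1)\tau_0}\big(e^{-1}-\tfrac13\big)>0.\qquad∎$$

### 2.4. Bounds in the Loewner order

We can now state the main result.

**Theorem 2.4.** *Let $2h\alpha(A)<1$, and let $Y_k$ be given by (1.2)–(1.3). For every $k\ge1$,*
$$\tfrac13X(t_k)\preceq Y_k,\qquad Y_{k-1}\preceq3Y_k,$$
*and the range of $Y_k$ is the controllable subspace of $(A,B)$. If $A$ is stable, then also $Y_k\preceq\frac32X_\infty$.*

*Proof.* By (2.4) and Theorem 2.2 (a), (b), we have $0<w_k\le\frac32$ and $w_{k-1}\le3w_k$ on $[0,\infty)$.

Consider the minimum of $w_k$ on $[0,k]$. At the endpoints, $w_k(0)=1$ and $w_k(k)>\frac13$. An interior minimum $s$ can occur only for $k\ge2$. At such a point, (2.4) gives $v_{k-2}(s)=w_k(s)$ and $v_{k-2}'(s)=w_k''(s)\ge0$. Theorem 2.2 (c) then gives $w_k(s)>\frac13$.

Since $K(s)\succeq0$, the matrix inequalities follow from (2.2). As $w_k>0$, we have $z^TY_kz=0$ if and only if $B^Te^{tA^T}z=0$ for all $t\ge0$. This identifies the range. ∎

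**Remark 1.** Equation (2.1) discretizes a transport equation with step data. For second order dispersive schemes such a front is approximated by an integral of the Airy function, see [4]. This profile oscillates on one side only, and its value at the front is $\int_0^\infty\mathrm{Ai}=\frac13$. This picture motivates the theorem but is not used in the proof.

**Remark 2.** Only the positivity of $e^{t\mathcal L}$ was needed for the inequalities. They hold, with the same proof, for $\dot y=Ly+b$, $y(0)=0$, whenever the matrices $e^{tL}$, $t\ge0$, preserve a closed convex cone containing $b$ and $h\alpha(L)<1$. The upper bound requires $L$ to be stable.

Positivity also holds for some nonzero initial values and time-dependent terms.

**Theorem 2.5.** *Let $2h\alpha(A)<1$. Let $X_0$ and $M(t)$ be symmetric, with $M$ nondecreasing in the Loewner order and $\mathcal L(X_0)+M(0)\succeq0$. Apply BDF2, with one implicit Euler starting step, to $\dot X=\mathcal L(X)+M(t)$, $X(0)=X_0$. Then $Y_k\succeq X_0$ for all $k$.*

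*Proof.* Put $\Delta_1=\mathcal L(X_0)+M(t_1)$ and $\Delta_j=M(t_j)-M(t_{j-1})$ for $j\ge2$. All these matrices are positive semidefinite. For fixed $j\ge2$, the functions $S_{k-j}(s)$ satisfy the differential recursion in (2.1). Their value at $s=0$ is $1$ for $k\ge j$ and $0$ otherwise. The computation of Theorem 2.1 and superposition give
$$Y_k-X_0=h\int_0^\infty e^{shA}\Big(w_k(s)\Delta_1+\sum_{j=2}^kS_{k-j}(s)\Delta_j\Big)e^{shA^T}ds.$$
All the weights are nonnegative. ∎

## 3. A second result: optimality of the constant and of the order

### 3.1. A tridiagonal test problem

Both optimality statements use the problem
$$A_n=\operatorname{tridiag}(1,-2,1)\in\mathbb R^{n\times n},\qquad B=e_1.\tag{3.1}$$
Let $\mathcal L_n$ be its Lyapunov operator.

**Theorem 3.1.** *Let $f$ be real and continuous on $(-8h,0)$. If $f(h\mathcal L_n)(e_1e_1^T)\succeq0$ for infinitely many $n$, then $f$ is exponentially convex on $(-8h,0)$.*

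*Proof.* The eigenvalues of $A_n$ are $\lambda_i=-4\sin^2\frac{i\pi}{2n+2}$, and every eigenvector has a nonzero first component. So $f(h\mathcal L_n)(e_1e_1^T)$ is congruent to $[f(h\lambda_i+h\lambda_j)]_{i,j}$. The points $2h\lambda_i$ become dense in $(-8h,0)$ as $n\to\infty$. It remains to take principal submatrices and pass to the limit. ∎

**Theorem 3.2.** *Let $\gamma>\frac13$. There is $k_0$ such that, for each $k\ge k_0$ and each $h>0$, the BDF2 iterates for (3.1) violate $Y_k\succeq\gamma X(t_k)$ for all sufficiently large $n$.*

*Proof.* By Theorem 2.3, we can choose $k_0$ with $w_k(k)<\gamma$ for $k\ge k_0$. By (2.2), $Y_k-\gamma X(t_k)=hf(h\mathcal L_n)(e_1e_1^T)$, where $f$ is the transform of $w_k-\gamma\mathbf 1_{[0,k]}$. If this matrix were positive semidefinite for infinitely many $n$, Theorems 3.1 and 1.1 would give $w_k\ge\gamma$ on $[0,k]$, a contradiction. ∎

In particular, the constant does not improve when $h\to0$ with $t_k$ fixed.

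### 3.2. The order barrier

Consider a Runge–Kutta method, or a consistent linear multistep method that is *strictly stable*: its first characteristic polynomial has $1$ as a simple root and all other roots in the open unit disc. The coefficients are real and the step size is constant. Starting values may be exact, or computed by Runge–Kutta or multistep formulas.

Applied to (1.1) with $\|hA\|$ small, the method gives $Y_k=hf_k(h\mathcal L)(BB^T)$. The functions $f_k$ are real on the real axis and analytic in a disc $|z|<\varepsilon_0$ independent of $k$. After reducing $\varepsilon_0$, we have uniformly in this disc
$$1+zf_k(z)=a(z)r(z)^k+O(\kappa^k),\qquad a(0)=1,\quad\kappa<1,\tag{3.2}$$
with $a$ and $r$ analytic.

Indeed, $1+zf_k(z)$ is the numerical solution of the homogeneous test equation, and it equals $1$ at $z=0$. For a Runge–Kutta method it is $r(z)^k$, where $r$ is the stability function. For a multistep method, (3.2) follows by splitting off the principal eigenvalue $r(z)$ of the companion matrix. Since $r$ is algebraic,
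$$r(z)=\exp\big(z+cz^{p+1}+O(z^{p+2})\big),\qquad c\ne0,\tag{3.3}$$
where $p\ge1$ is at least the order of the method. For BDF2, $p=2$ and $c=\frac13$.

**Theorem 3.3.** *Assume that $p\ge3$ or $c<0$. There is $k_0$ such that, for each $k\ge k_0$ and each $0<h<\varepsilon_0/8$, the iterate $Y_k$ for (3.1) has a negative eigenvalue for all sufficiently large $n$.*

*Proof.* Suppose not. Then for infinitely many $k$, Theorem 3.1 shows that $f_k$ is exponentially convex on an interval $(-8h,0)$, where $h$ may depend on $k$. By Theorem 1.1, these $f_k$ are also exponentially convex on $(0,\varepsilon_0)$.

Put $\varepsilon=k^{-1/(p+1)}$. By (3.2) and (3.3), for each $x>0$,
$$\varepsilon\,e^{-k\varepsilon x}f_k(\varepsilon x)\longrightarrow g(x)=\frac{e^{cx^{p+1}}}x\qquad(k\to\infty).$$
The defining matrix inequalities are preserved by dilation, by multiplication by a positive multiple of an exponential, and by pointwise limits. So $g$ is exponentially convex on $(0,\infty)$.

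By Theorem 1.1 and analytic continuation, $g(z)=\int e^{zs}d\mu(s)$ for $\operatorname{Re}z>0$, with $\mu\ge0$. Therefore $|g(z)|\le g(\operatorname{Re}z)$. Take $z=te^{i\theta}$ and let $t\to\infty$. This gives
$$c\cos\big((p+1)\theta\big)\le c\cos^{p+1}\theta$$
for $|\theta|<\pi/2$, and by continuity for $|\theta|\le\pi/2$. If $c<0$, this fails at $\theta=\pi/(2p+2)$. If $c>0$ and $p\ge3$, it fails at $\theta=2\pi/(p+1)$. ∎

The last step is an elementary case of Kamynin's half-plane version [10] of the theorem of Marcinkiewicz [14].

Theorem 3.3 covers BDF3 to BDF6 and all Gauss and Radau IIA methods with at least two stages. It also excludes some second order methods, such as Heun's method, for which $c=-\frac16$. The theorem concerns only the sign of an eigenvalue, whose modulus is at most the discretization error.

**Remark 3.** For the trapezoidal rule and stable $A$, the weight in (2.2) is $2e^{-2s}\sum_{j<k}(-1)^jL_j(4s)$, where $L_j$ is the Laguerre polynomial. This sum is nonnegative for $s\ge0$, see [1], so the rule also attains order two. However, its weight vanishes at $s=0$ for even $k$. By the proof of Theorem 3.2, it satisfies no uniform bound $Y_k\succeq\gamma X(t_k)$ with $\gamma>0$.

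## 4. Application: real low rank factors and balanced truncation

A step of (1.2) is the algebraic Lyapunov equation
$$\mathbb TY_k+Y_k\mathbb T^T+M_k=0,\qquad\mathbb T=\tfrac23hA-\tfrac12I,\qquad M_k=\tfrac23hBB^T+\tfrac43Y_{k-1}-\tfrac13Y_{k-2}.$$
Under the assumption of Theorem 2.4, the inequality $Y_{k-2}\preceq3Y_{k-1}$ gives
$$M_k\succeq\tfrac23hBB^T+\tfrac13Y_{k-1}\succeq0.$$
Thus $Y_k$ and $M_k$ both have real factors. The following algorithm computes them and, in exact arithmetic without truncation, cannot break down.

**Algorithm 1** (BDF2 in real factored form).

- Let $Z_0$ be empty, and compute $Y_1=Z_1Z_1^T$ from (1.3).
- For $k=2,3,\dots$
  - Compute a thin QR factorization $[B,Z_{k-1},Z_{k-2}]=UR$.
  - Factor the positive semidefinite matrix $R\operatorname{diag}(\frac23hI,\frac43I,-\frac13I)R^T$ as $FF^T$, and set $\mathbb B_k=UF$.
  - Solve $\mathbb TY_k+Y_k\mathbb T^T+\mathbb B_k\mathbb B_k^T=0$ for $Y_k=Z_kZ_k^T$.

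The same conclusions hold for the projected equations of [7] with zero initial value. Their matrices $\mathcal T_m=\mathcal V_m^TA\mathcal V_m$ satisfy $\alpha(\mathcal T_m)\le\mu_2(A)=\frac12\lambda_{\max}(A+A^T)$. So the condition $2h\mu_2(A)<1$ suffices for all $m$.

Now consider a stable time-invariant system $(A,B,C)$, with controllability and observability Gramians $\mathcal P(t)$ and $\mathcal Q(t)$ over a horizon $t$. Its Hankel singular values over this horizon are $\sigma_i(t)=\lambda_i(\mathcal P(t)\mathcal Q(t))^{1/2}$, in decreasing order. Let $\hat\sigma_{i,k}$ be the values obtained from the $k$-th iterates (1.2)–(1.3) for the pairs $(A,B)$ and $(A^T,C^T)$.

**Theorem 4.1.** *For every $h>0$, $k\ge1$ and $1\le i\le n$, the number $\hat\sigma_{i,k}$ is real, and*
$$\tfrac13\sigma_i(t_k)\le\hat\sigma_{i,k}\le\tfrac32\sigma_i(\infty).$$

*Proof.* For positive semidefinite $P$ and $Q$, we have $\lambda_i(PQ)=\lambda_i(Q^{1/2}PQ^{1/2})=\lambda_i(P^{1/2}QP^{1/2})$. This is nondecreasing in each argument. Apply Theorem 2.4 to both Gramians. ∎

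So the time discretization cannot underestimate the sum of the discarded finite-horizon singular values by more than a factor three. Likewise, the bound $\lambda_i(Y_k)\le\frac32\lambda_i(X_\infty)$ transfers every eigenvalue decay estimate for $X_\infty$ to all the iterates. This supports the low rank assumption in [7].

## 5. Examples

The following examples are computed by hand.

**Example 1.** From (2.1),
$$w_2(s)=4e^{-s}-3e^{-3s/2},\qquad w_3(s)=15e^{-s}-(14+6s)e^{-3s/2}.$$
The values $w_k(k)$ for $k=1,2,3$ are approximately $0.368$, $0.392$ and $0.391$. The maximum of $w_2$ is $256/243$. By Theorems 3.1 and 1.1, the upper constant $\frac32$ therefore cannot be replaced by $1$. We do not claim that $\frac32$ is optimal.

**Example 2.** Some condition on the initial value is necessary. Take $n=1$, $h=1$, $A=-2$, $B=0$ and $Y_0=1$. One implicit Euler step gives $Y_1=\frac15$, and BDF2 then gives $Y_2=-\frac1{55}$.

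**Example 3.** The results do not extend to general time-varying $A$. Take $n=1$, $h=1$, $B=1$ and $Y_0=0$. Let $A(t_4)=-15$ and $A(t_k)=0$ for $k\ne4$. The iterates $Y_1,\dots,Y_5$ are $1,\ 2,\ 3,\ \frac4{21},\ -\frac5{63}$.

## 6. Conclusion

For time-invariant Gramians computed from zero with a constant step size, the order barrier for positive semidefiniteness is two among Runge–Kutta and strictly stable multistep methods. BDF2 with an implicit Euler start attains it, with no step size restriction for stable $A$. Its iterates dominate one third of the exact Gramian, and this fraction is optimal. We leave open the best upper constant, the case of variable step sizes, and the corresponding question for differential Riccati equations.
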